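\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RV}{\mathcal R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\uE}{\underline E}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Optimal Hermite spline designs for a locally stationary\\ process with singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ be continuous in quadratic mean on $[0,1]$, and let its $m$-th derivative be locally stationary with exponent $\beta$ away from $t=0$. We study the least mean $L_p$ error $e_n^*$, $1\le p\le\infty$, of composite Hermite spline interpolation over all deterministic designs with $n$ intervals. We give a necessary and sufficient condition for $e_n^*$ to have the rate $n^{-(m+\beta)}$ and the constant of the nonsingular case. For oscillating singularities with regularly varying amplitude and wavelength, we find the exact asymptotics of $e_n^*$ also when this condition fails, the spline being constant on the first interval. A logarithmic factor appears for critical power laws. Beyond them the power of $n$ changes, and the constant involves the covariance of the oscillations at nonzero lags. We also remove the regular variation assumptions from a theorem of Abramowicz and Seleznjev on designs generated by a density.
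\end{abstract}

\textbf{Keywords}: optimal design, Hermite spline, local stationarity, oscillating singularity

\section{Introduction}

Suppose that a second order process $X(t)$, $t\in[0,1]$, is to be recovered from observations at $n+1$ points, and that its quadratic mean (q.m.) smoothness $\sigma=m+\beta$ breaks down at $t=0$. We interpolate $X$ by Hermite splines and measure the error in a mean $L_p$ norm. We ask when a good choice of the points removes the effect of the singularity, and what the least error is when no choice does.

Abramowicz and Seleznjev (2011), cited below as AS, place the knots at the quantiles of a density $h$. They assume that $X^{(m)}$ is locally stationary on $(0,1]$ with a function $c$, that $X$ satisfies a H\"older condition on $[0,1]$, and that a regular variation condition (C) holds. Their Theorem 1 states that the errors of these designs satisfy
\begin{equation}\label{AS}
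\lim_{n\to\infty}n^{\sigma}e(T_n(h))=b\,\|c^{1/2}h^{-\sigma}\|_p ,
\end{equation}
where $b$ is a constant defined by integrated fractional Brownian motion. They conjecture that (C) can be relaxed. The limit in \eqref{AS} is least for $h$ proportional to $c^{\gamma/2}$, where $\gamma=1/(\sigma+1/p)$. This density never satisfies (C) when $p=\infty$, and it does not exist when $c^{\gamma/2}$ is not integrable. Moreover, \eqref{AS} gives no information on designs that are not generated by a density.

We improve this theorem in three steps, each for all $1\le p\le\infty$. Theorem \ref{th1} proves \eqref{AS} under a weaker condition, free of regular variation. Theorem \ref{th2} concerns the least error $e_n^*$ over all designs. Under continuity and local stationarity alone, $n^\sigma e_n^*\to b\|c^{1/2}\|_\gamma<\infty$ if and only if the order $n^{-\sigma}$ can be attained without a positive fraction of the knots tending to the singularity. Theorem \ref{th3}, the main result, treats oscillating singularities, for which this order may be unattainable. The model case is $X(t)=t^\alpha Y(-t^{-a})$, where $Y$ is stationary, has smoothness $\sigma$ and has no spectral atom at zero. With $\nu=(\alpha+1/p)/a$ and a spline that is constant on the first interval, we obtain
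\begin{equation}\label{phase}
e_n^*\sim
\begin{cases}
b\,\|c^{1/2}\|_\gamma\; n^{-\sigma}, & \nu>\sigma,\\
b\,a^{-1/p}\; n^{-\sigma}(\log n)^{\sigma+1/p}, & \nu=\sigma,\\
C_Y\,a^{-1/p}\; n^{-\nu}, & \nu<\sigma,
\end{cases}
\end{equation}
where $C_Y$ is given by an integral formula. Throughout, knots are deterministic and optimality refers to the choice of knots for the Hermite spline.

Designs generated by a density go back to Sacks and Ylvisaker (1966). The nonsingular case of \eqref{AS} is due to Seleznjev (2000); see Ritter (2000) for a survey. For deterministic functions with singularities, de Boor (1973) used monotonicity of a derivative and Burchard and Hale (1975) used a generalized variation. Proposition \ref{pr1} adapts these ideas. Integrability conditions for keeping the regular rate were found by Plaskota et al.\ (2002, 2004) for weighted approximation on the half-line, and by Sepp\"al\"a (2009) for discretized stochastic integrals. Hashorva et al.\ (2012) obtained exact asymptotics for piecewise constant approximation near a singularity of another kind, a minimum of a variable smoothness index. For deterministic oscillating singularities (chirps), see Jaffard and Meyer (1996). We know of no earlier result giving the last two lines of \eqref{phase}. Our proofs replace the constraint on the number of knots by a penalty, a standard device (Everett, 1963) used in quantization theory by Gray et al.\ (2002).

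The remainder of this section fixes notation. Section \ref{res} states the results, Section \ref{num} evaluates the constants for three processes, and Section \ref{pro} gives the proofs.

\subsection{Basic notation}

For a real random variable write $\|\xi\|=(\mathrm E\,\xi^2)^{1/2}$. For a process $Z$ and an interval $J$, let $\|Z\|_{p,J}$ be the $L_p(J)$ norm of $t\mapsto\|Z(t)\|$. We omit $J=[0,1]$, and use the same notation for exponents below one. Derivatives and integrals are taken in q.m., and polynomials have coefficients in $L^2(\Omega)$. Put $\osc_JZ=\max_{u,v\in J}\|Z(u)-Z(v)\|$. The letter $C$ denotes constants that may change from line to line.

Fix $1\le p\le\infty$, an integer $m\ge0$, and an odd $k$ with $m\le k\le2m+1$. Let either $0<\beta<1$, or $\beta=1$ and $k=m$. Let $q\le k$ be zero or odd, and put
$$\sigma=m+\beta,\qquad \gamma=1/(\sigma+1/p).$$
The following assumption, local stationarity in the sense of Berman (1974), is always in force.
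\smallskip

\noindent(A) $X$ is continuous on $[0,1]$ and $m$ times continuously differentiable on $(0,1]$. For a positive continuous function $c$ on $(0,1]$ and every $u>0$,
$$\|X^{(m)}(t+s)-X^{(m)}(t)\|\,/\,|s|^\beta\to c(t)^{1/2}\quad\text{as }s\to0,\text{ uniformly in }t\in[u,1].$$
If $q\ge3$, then $X$ also has $(q-1)/2$ continuous derivatives on $[0,1]$.
\smallskip

Let $D_n$ be the set of designs $T=\{0=t_0<\dots<t_n=1\}$. We call the intervals $[t_{j-1},t_j]$ \emph{cells}. The two-point Hermite polynomial of degree $2r+1$ on a cell matches $X,\dots,X^{(r)}$ at both ends. As in AS, the composite spline $H_{q,k}(X,T)$ uses degree $q$ on the first cell and degree $k$ on the others. We add the case $q=0$, in which the spline equals $X(0)$ on $[0,t_1)$. Set
$$e(T)=\|X-H_{q,k}(X,T)\|_p,\qquad e_n^*=\inf_{T\in D_n}e(T).$$
Let $E_0(t)$ be the error on a first cell $[0,t]$. By (A), $E_0(t)=o(t^{1/p})$ as $t\to0$.

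Write $RZ$ for the remainder of two-point Hermite interpolation of degree $k$ on $[0,1]$. Let $B$ be fractional Brownian motion with $\|B(u)-B(v)\|=|u-v|^\beta$, let $B_m$ be its $m$-fold integral, and put $b=\|RB_m\|_p$.

For a positive continuous probability density $h$ on $(0,1]$, let $G$ be its quantile function and $g=G'=1/h(G)$. The \emph{quasi regular} design $T_n(h)$ has the knots $t_j=G(j/n)$.

Let $\RV_\theta$ be the class of functions regularly varying at $0+$ with index $\theta$. We use the following facts for a positive continuous $f\in\RV_\theta$ as $t\to0$ (Bingham et al., 1987, Section 1.5).
\smallskip

\noindent(R1) $f(\lambda t)/f(t)\to\lambda^\theta$ locally uniformly in $\lambda>0$.\\
(R2) If $\theta>0$, then $f$ is asymptotic to an increasing function and has an asymptotic inverse in $\RV_{1/\theta}$.\\
(R3) $\int_0^tf\sim tf(t)/(\theta+1)$ if $\theta>-1$, and $\int_t^1f\sim tf(t)/|\theta+1|$ if $\theta<-1$. If $\theta\ge-1$, then $\int_t^1f\in\RV_0$.
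\smallskip

For $p=\infty$ we put $1/p=0$ and
$$z^p=0\ \text{ for }0\le z\le1,\qquad z^p=\infty\ \text{ for }z>1 .$$
For $0<\theta<p$ let
$$\kappa_\theta=\min_{z>0}\,(1+z^p)z^{-\theta}.$$
The minimum is attained at $z_\theta=(\theta/(p-\theta))^{1/p}$ if $p<\infty$. If $p=\infty$, then $z_\theta=\kappa_\theta=1$.

Now let $Y$ be an $m$ times continuously differentiable process on the line with $\mathrm E\,Y(u)Y(v)=\int e^{i\lambda(u-v)}S(d\lambda)$, where $S$ is a probability measure with no atom at $0$. Suppose that
$$d(x):=\|Y^{(m)}(x)-Y^{(m)}(0)\|\sim x^\beta\quad\text{as }x\to0+.$$
Let $A\in\RV_\alpha$ and $L\in\RV_{1+a}$, with $\alpha,a>0$, be positive and continuous on $(0,1]$. We say that $X$ has an \emph{oscillating singularity} with amplitude $A$, wavelength $L$ and profile $Y$ if, as $t\to0$,
\begin{align}
\|X(t)-X(0)\|&\sim A(t),\label{O1}\\
\|X^{(m)}(t+xL(t))-X^{(m)}(t)\|&=A(t)L(t)^{-m}\bigl(d(x)+x^\beta o(1)\bigr),\label{O2}
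\end{align}
where $o(1)$ is uniform in $0<x\le M$ for every $M$.
\medskip

\noindent\textbf{Example 1} Let $X(t)=t^\alpha Y(-t^{-a})$, $X(0)=0$, $A(t)=t^\alpha$ and $L(t)=t^{1+a}/a$. Then \eqref{O1} holds, and
$$X(t+xL(t))/A(t)=f_t(x)\,Y(-t^{-a}+\varphi_t(x)),$$
where $f_t(x)\to1$ and $\varphi_t(x)\to x$ in $C^{m+1}[0,M]$, and $\varphi_t(0)=0$. The $m$-th derivative in $x$ is a linear combination of $Y,\dots,Y^{(m)}$. In $C^1[0,M]$, the coefficient of $Y^{(m)}$ tends to $1$ and the others tend to $0$. Since $d(x)/x^\beta$ extends continuously to $[0,\infty)$, this gives \eqref{O2}. For $q\le1$ and $\beta<1$, assumption (A) holds with $c^{1/2}=AL^{-\sigma}$. For $q\le 1$ and $\beta=1$, it holds with $c=\|X^{(m+1)}\|^2$ if this function has no zeros.

\section{Results}\label{res}

We begin with quasi regular designs. As in AS, let $V$ be a positive continuous function with
\begin{equation}\label{V}
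\|X^{(m)}(v)-X^{(m)}(u)\|\le\max_{[u,v]}V^{1/2}\,(v-u)^\beta,\qquad0<u<v\le1 .
\end{equation}
Put $\hat V(s)=\max\{V(G(v)):s/2\le v\le\min(2s,1)\}$, and consider the condition
\smallskip

\noindent(C$^*$) $\ \int_0^1\hat V(s)^{p/2}g(s)^{\sigma p+1}ds<\infty$ if $p<\infty$; $\quad\hat V(s)^{1/2}g(s)^\sigma\to0$ as $s\to0$ if $p=\infty$.

\begin{theorem}\label{th1}
Assume {\rm(A)}, \eqref{V} and {\rm(C$^*$)}. Then $\ell:=b\|c^{1/2}h^{-\sigma}\|_p$ is finite and
$$n^\sigma\|X-H_{q,k}(X,T_n(h))\|_{p,[t_1,1]}\to\ell .$$
Consequently, \eqref{AS} holds if and only if $n^\sigma E_0(t_1)\to0$ when $p<\infty$, and if and only if $\limsup n^\sigma E_0(t_1)\le\ell$ when $p=\infty$.
\end{theorem}

\noindent\textbf{Remark 1} (i) This contains Theorem 1 of AS. There $X^{(l)}$ is $\alpha_0$-H\"older on $[0,1]$ and $l\le q$, so that $E_0(t)\le Ct^{l+\alpha_0+1/p}$. Condition (C) requires a regularly varying $r\ge g$ near zero with $r(s)=o(s^{\sigma/(l+\alpha_0+1/p)-1})$. Integration gives $n^\sigma E_0(G(1/n))\to0$. For $p=\infty$, (C) also requires $V(G)^{1/2}r^\sigma\to0$. For $p<\infty$, it requires a regularly varying $r_1\ge V(G)^{1/2}$ such that $r_1^pr^{\sigma p}g$ is integrable at zero. In both cases (C$^*$) follows from (R1).

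(ii) If $p<\infty$ and $\hat V\le Cc(G)$, then (C$^*$) says exactly that $\ell<\infty$. For $p=\infty$, convergence to zero in (C$^*$) cannot be replaced by boundedness; see Example 2.
\medskip

We turn to arbitrary designs. The relevant condition involves only the order of the error.
\smallskip

\noindent(T) There are designs $T^{(n)}$, with any numbers of knots, such that
$$e(T^{(n)})=O(n^{-\sigma})\qquad\text{and}\qquad\lim_{u\to0}\limsup_{n\to\infty}\,n^{-1}\#\bigl(T^{(n)}\cap[0,u]\bigr)=0 .$$

\begin{theorem}\label{th2}
Assume {\rm(A)}. Then $\liminf n^\sigma e_n^*\ge b\|c^{1/2}\|_\gamma$, where the right side may be infinite. The relation
\begin{equation}\label{reg}
\lim_{n\to\infty}n^\sigma e_n^*=b\,\|c^{1/2}\|_\gamma<\infty
\end{equation}
holds if and only if {\rm(T)} holds.
\end{theorem}

The proof turns any designs satisfying (T) into asymptotically optimal ones. To check (T) from the increments of $X$, put
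$$w(J)=\bigl(|J|^{m+1/p}\osc_JX^{(m)}\bigr)^\gamma,\qquad\mathcal V(u)=\sup\sum_iw(J_i).$$
The supremum is over finite families of nonoverlapping intervals $J_i=[u_i,v_i]\subset(0,u]$ with $v_i\le2u_i$.

\begin{proposition}\label{pr1}
Under {\rm(A)}, each of the following implies {\rm(T)}, and hence \eqref{reg}:\\
{\rm(a)} $e(T_n(h))=O(n^{-\sigma})$ for at least one density $h$;\\
{\rm(b)} $\mathcal V(1)<\infty$ and, if $p=\infty$, $E_0(t)=o(|\log t|^{-\sigma})$ as $t\to0$.
\end{proposition}

\noindent\textbf{Remark 2} (i) By (a), relation \eqref{reg} holds, also for $p=\infty$, for every process to which the theorem of AS applies with some density. It also holds for $X=B(\phi)$, $\beta<1$, with any time change $\phi\in C[0,1]\cap C^1(0,1]$ such that $\phi(0)=0$ and $\phi'>0$. Indeed, take $h=\phi'/\phi(1)$. Such a process need not be H\"older continuous at zero.

(ii) If $V$ in \eqref{V} is nonincreasing, then $w([u,v])\le\int_u^vV(t/2)^{\gamma/2}dt$ for $v\le2u$. So $V^{1/2}\in L_\gamma$ implies $\mathcal V(1)<\infty$. Suppose also that $V\le Cc$ and, if $p=\infty$, that $E_0$ is as in (b). Then the order $n^{-\sigma}$ is attainable if and only if $c^{1/2}\in L_\gamma$, and in that case \eqref{reg} holds. For general processes, $c^{1/2}\in L_\gamma$ is not sufficient; see Example 4.
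\medskip

Next let $X$ have an oscillating singularity. Put
$$\nu=\frac{\alpha+1/p}{a},\qquad\rho=\frac1{\nu+1/p},\qquad W=AL^{1/p},\qquad\Lambda(t)=\int_t^1c(s)^{\gamma/2}ds .$$
Let $Y_x(u)=Y(xu)$, $u\in[0,1]$. The function $\psi(x)=\|RY_x\|_p$ is determined by the covariance of $Y$. Define
\begin{equation}\label{Phi}
\Phi_1(z)=\inf_{x>0}\Bigl\{\frac1x+(z\psi(x))^p\Bigr\},\qquad\Phi(z)=\min\{z^p,\Phi_1(z)\},
\end{equation}
$$C_Y=\Bigl(\frac{\rho}{\kappa_\rho}\int_0^\infty\Phi(z)z^{-1-\rho}dz\Bigr)^{1/\rho}.$$
The two terms in $\Phi$ correspond to ignoring the oscillations and to interpolating them with cells of $x$ wavelengths.

\begin{theorem}\label{th3}
Let $X$ satisfy {\rm(A)} and have an oscillating singularity.

\noindent{\rm(i)} Let $\nu\ge\sigma$ and $q\le1$. Choose $\delta_n\to0$ with $\Lambda(\delta_n)\sim nW(\delta_n)^\gamma$. Then
$$e_n^*\sim b\,n^{-\sigma}\Lambda(\delta_n)^{1/\gamma}.$$
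{\rm(ii)} Let $\nu<\sigma$ and $q=0$. Choose $\delta_n\to0$ with $\delta_n\sim anL(\delta_n)$. Then $0<C_Y<\infty$ and
$$e_n^*\sim C_Y\,A(\delta_n)\,(\delta_n/a)^{1/p}.$$
For every other $q$ this expression is an asymptotic lower bound for $e_n^*$, and for $q=1$ it gives the order of $e_n^*$.
\end{theorem}

\noindent\textbf{Remark 3} (i) Consider Example 1. If $\nu=\sigma$, then $c(t)^{\gamma/2}\sim a^{\sigma\gamma}/t$ and $\log(1/\delta_n)\sim a^{-1}\log n$. If $\nu<\sigma$, then $\delta_n\sim n^{-1/a}$. This gives \eqref{phase}.

(ii) For $\nu<\sigma$, the theorem shows that $q=0$ is an asymptotically best choice. We do not determine the constant for $q\ge1$ in this case.

(iii) For $p=\infty$ the formula for $C_Y$ reduces to
\begin{equation}\label{Cinf}
C_Y^\rho=\rho\int_0^1\frac{y^{\rho-1}}{x^*(y)}\,dy,\qquad x^*(y)=\sup\{x:\psi(x)\le y\}.
\end{equation}

\section{Numerical examples}\label{num}

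In this section $p=\infty$ and $k=1$. All values are obtained analytically.
\medskip

\noindent\textbf{Example 2} Let $X(t)=B(\sqrt t)$ with $\beta=1/2$, and let $q=1$. Then $b=1/2$, $\gamma=2$, and $V=c=1/(2\sqrt t)$ is a probability density. For $h=c$ the knots are $(j/n)^2$. The squared error at $t=((j-1+v)/n)^2$, $0\le v\le1$, is
$$\frac1n\Bigl(v(1-v)+\frac{v^2(1-v)^2}{(2j-1)^2}\Bigr).$$
Together with Proposition \ref{pr1}(a), this gives
$$e(T_n(c))=\tfrac{\sqrt5}{4}\,n^{-1/2}\simeq0.559\,n^{-1/2},\qquad e_n^*\sim0.5\,n^{-1/2}.$$
For $h\ne c$, relation \eqref{bulk} below gives $\liminf n^{1/2}e(T_n(h))\ge\frac12\sup(c/h)^{1/2}>\frac12$. Thus no quasi regular sequence is asymptotically optimal. For $h=c$ the function in (C$^*$) is bounded, but the scaled error on $[t_1,1]$ equals $\sqrt{37}/12>\ell=1/2$.
\medskip

\noindent\textbf{Example 3} Let $X(t)=t^\alpha Y(-1/t)$ and $q=0$, where $Y$ is the Ornstein--Uhlenbeck process with covariance $e^{-|u-v|/2}$. With $\theta=x/4$ and $u=(1+s)/2$,
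$$\|RY_x(u)\|^2=\tfrac12(3+e^{-2\theta})+e^{-\theta}\bigl(s^2\sinh\theta-2\cosh\theta s-2s\sinh\theta s\bigr).$$
The value at $s=0$ is $\frac12(1-e^{-\theta})(3-e^{-\theta})$, which exceeds $1$ for $\theta>\log(2+\sqrt3)$. For smaller $\theta$ we have $\sinh\theta\le2\theta$, so this value is the maximum. Hence $x^*(y)=-4\log(2-\sqrt{1+2y^2})$ for $y\le1$, and
$$e_n^*\sim\begin{cases}
\frac12(2\alpha-1)^{-1/2}\,n^{-1/2},&\alpha>1/2,\\[2pt]
\frac12\,(\log n)^{1/2}\,n^{-1/2},&\alpha=1/2,\\[2pt]
\Bigl(\dfrac1{4\alpha}\displaystyle\int_0^1\frac{y^{1/\alpha-1}\,dy}{-\log(2-\sqrt{1+2y^2})}\Bigr)^{\alpha}n^{-\alpha},&\alpha<1/2 .
\end{cases}$$

\noindent\textbf{Example 4} Let $X_\alpha(t)=t^\alpha Y(-1/t)$ and $q=0$, where $Y(u)=\xi\cos u+\eta\sin u$ with orthonormal $\xi,\eta$. Here $m=\beta=1$ and $b=1/8$, and $c(t)=|(t^\alpha e^{i/t})''|^2$ has no zeros. With $\theta=x/2$,
$$\psi(x)=\max_{0\le s\le1}|e^{i\theta s}-\cos\theta-is\sin\theta| .$$
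The derivative of the squared modulus in $s$ is
$$2\sin\theta\,(s\sin\theta-\sin\theta s)+2\theta\,(\cos\theta\sin\theta s-s\sin\theta\cos\theta s).$$
For $\theta\le\pi/2$ both terms are nonpositive, so $\psi(x)=1-\cos\theta$. For larger $\theta$ the arc has a point at distance at least $1$ from the chord. Thus $x^*(y)=2\arccos(1-y)$ for $y<1$. We obtain $e_n^*\sim\frac18n^{-2}\log^2n$ for $\alpha=2$, and for $\alpha=1$,
$$n\,e_n^*\to\frac12\int_0^{\pi/2}\frac{\sin\theta}{\theta}\,d\theta\simeq0.685 .$$
Now add an independent Wiener process to $X_{1/4}$. The sum satisfies (A) with $\sigma=1/2$ and $c\equiv1$. Its errors are at least those of $X_{1/4}$, and hence at least of order $n^{-1/4}$. So $c$ alone does not determine the rate.

\section{Proofs}\label{pro}

We first compare the error on a short interval with that for $B_m$. We then study a penalized error, which is additive over cells, and show how its asymptotics determine those of $e_n^*$.

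For an interval $J\subset(0,1]$, let $E(J)$ be the $L_p(J)$ error of two-point Hermite interpolation of $X$ of degree $k$. Let $\uE(J)=\inf_P\|X-P\|_{p,J}$ over polynomials $P$ of degree at most $k$, and let $\mu(J)=\int_Jc^{\gamma/2}$.

Let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto the polynomials of degree at most $k$, applied to processes through its integral kernel. Put $QZ=Z-\Pi Z$ and, if $QZ\ne0$,
$$\Gamma(Z)=\|QZ\|_2^2\,/\,\|QZ\|_\infty .$$
For every polynomial $P$ of degree at most $k$,
$$\|QZ\|_2^2=\int_0^1\mathrm E\,[QZ(u)(Z-P)(u)]\,du\le\|QZ\|_\infty\|Z-P\|_1 .$$
Therefore
\begin{equation}\label{dual}
\|Z-P\|_p\ge\Gamma(Z).
\end{equation}
The process $B_m$ is not a polynomial of degree at most $k$. Indeed, $B$ is not differentiable if $\beta<1$, and $B_m$ has degree $k+1$ if $\beta=1$. Hence $b\ge\Gamma(B_m)>0$.

\begin{lemma}\label{l1}
{\rm(i)} Let $Z,Z'$ have $m$ continuous derivatives on $[0,1]$, and put $\Delta_Z(v,v')=\|Z^{(m)}(v)-Z^{(m)}(v')\|^2$. For $\mathcal S=R$ or $\mathcal S=Q$,
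$$\sup_u\bigl|\,\|\mathcal SZ(u)\|^2-\|\mathcal SZ'(u)\|^2\bigr|\le C\sup|\Delta_Z-\Delta_{Z'}| .$$
In particular,
\begin{equation}\label{osc}
E(J)\le C|J|^{m+1/p}\osc_JX^{(m)} .
\end{equation}
{\rm(ii)} For fixed $u>0$, uniformly over $J\subset[u,1]$ as $|J|\to0$,
$$E(J)=(b+o(1))\,\mu(J)^{1/\gamma},\qquad\uE(J)\ge(\Gamma(B_m)+o(1))\,\mu(J)^{1/\gamma}.$$
\end{lemma}

\noindent\emph{Proof.} (i) We use the Peano kernel argument, as in Seleznjev (2000). Both operators annihilate polynomials of degree at most $m$, and they involve derivatives of order at most $m$. By Taylor's formula, or directly if $m=0$, we have $\mathcal SZ(u)=\int Z^{(m)}d\lambda_u$ for signed measures $\lambda_u$ of uniformly bounded variation. Taking $Z(v)=v^m$ shows that $\lambda_u$ has total mass zero. Hence
$$\|\mathcal SZ(u)\|^2=-\frac12\iint\Delta_Z(v,v')\,\lambda_u(dv)\lambda_u(dv'),$$
which proves the inequality. Taking $Z'=0$ and rescaling gives \eqref{osc}.

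(ii) For $J=[t,t+s]$ take $Z(v)=X(t+sv)/(c(t)^{1/2}s^\sigma)$ and $Z'=B_m$. By (A), $\Delta_Z\to\Delta_{Z'}$ uniformly. Also $c(t)^{1/2}s^{\sigma+1/p}\sim\mu(J)^{1/\gamma}$. Now apply (i) and \eqref{dual}. \qed

\noindent\emph{Proof of Theorem \ref{th1}.} Let $J_j=[t_{j-1},t_j]$ and fix $s_0\in(0,1)$. Uniformly in $j>s_0n$ we have $n|J_j|\sim1/h(t_j)$. By Lemma \ref{l1}(ii),
$$n^\sigma E(J_j)\sim b\,c(t_j)^{1/2}h(t_j)^{-\sigma}|J_j|^{1/p}.$$
Taking Riemann sums, or the maximum if $p=\infty$, we get for every density $h$
\begin{equation}\label{bulk}
n^\sigma\|X-H_{q,k}(X,T_n(h))\|_{p,[t_{\lfloor s_0n\rfloor},1]}\to b\,\|c^{1/2}h^{-\sigma}\|_{p,[G(s_0),1]} .
\end{equation}

Now let $2\le j\le s_0n$ and $S_j=[(j-1)/n,j/n]$. For each $s\in S_j$ we have $S_j\subset[s/2,2s]$. By \eqref{V} and \eqref{osc},
$$E(J_j)\le C\min_{S_j}\hat V^{1/2}\,|J_j|^{\sigma+1/p}.$$
The number $n|J_j|$ is the mean of $g$ over $S_j$. For $p<\infty$, Jensen's inequality therefore gives
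$$n^{\sigma p}\sum_{2\le j\le s_0n}E(J_j)^p\le C\int_0^{s_0}\hat V^{p/2}g^{\sigma p+1}ds .$$
For $p=\infty$, the mean value theorem gives $n^\sigma E(J_j)\le C\sup_{(0,s_0]}\hat V^{1/2}g^\sigma$. By (C$^*$), these bounds tend to zero with $s_0$. Since $c\le V$, condition (C$^*$) also gives $\ell<\infty$. Letting $s_0\to0$ proves the stated limit. Adding the first cell gives the last assertion. \qed

For $\eps>0$, define the \emph{$\eps$-cost} of a cell with error $E$ as $1+(E/\eps)^p$. The cost of $T\in D_n$ is the sum over its cells, which equals $n+(e(T)/\eps)^p$. Let $N(\eps)$ be the infimum of the cost over all designs. For $p=\infty$, this is the least number of cells needed for an error of at most $\eps$.

Put $b_0=\Gamma(B_m)/2$ and let $0<\tau<b/2$. Call an interval $J$ \emph{$\tau$-good} if
$$|E(J)\mu(J)^{-1/\gamma}-b|\le\tau\qquad\text{and}\qquad\uE(J)\ge b_0\,\mu(J)^{1/\gamma}.$$

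\begin{lemma}\label{l2}
There are constants $K,C$, depending only on $m,\beta,k,p$, with the following property. Let $0<u<1$, and suppose that all $J\subset[u,1]$ with $\mu(J)\le2K\eps^\gamma$ are $\tau$-good. Then:\\
{\rm(i)} in any design, the cells that meet $(u,1]$ cost at least $\kappa_\gamma(b-\tau)^\gamma\eps^{-\gamma}\Lambda(u)-C$ in total;\\
{\rm(ii)} for every $v\in[u,1]$, the interval $[v,1]$ has a partition of cost at most $\kappa_\gamma(b+\tau)^\gamma\eps^{-\gamma}\Lambda(u)+C$.
\end{lemma}

\noindent\emph{Proof.} Since $\gamma<p$, we can choose $K\ge(z_\gamma/b)^\gamma$ such that $y^p\ge\kappa_\gamma(by/b_0)^\gamma$ for all $y\ge b_0K^{1/\gamma}$.

(i) Let $I$ be a cell that meets $(u,1]$, and let $I'=I\cap[u,1]$. If $I=I'$ and $\mu(I)\le K\eps^\gamma$, then the cost of $I$ is at least
$$\kappa_\gamma(E(I)/\eps)^\gamma\ge\kappa_\gamma(b-\tau)^\gamma\eps^{-\gamma}\mu(I).$$
If $\mu(I')>K\eps^\gamma$, divide $I'$ into pieces $J$ with $K\eps^\gamma\le\mu(J)\le2K\eps^\gamma$. On each piece the spline is a polynomial of degree at most $k$. So the cost of $I$ is at least
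$$\sum_J(\uE(J)/\eps)^p\ge\sum_J\bigl(b_0\mu(J)^{1/\gamma}/\eps\bigr)^p\ge\kappa_\gamma b^\gamma\eps^{-\gamma}\mu(I').$$
At most one cell falls under neither case, and it has $\mu(I')\le K\eps^\gamma$. Summation proves (i).

(ii) Use cells with $\mu(J)=(z_\gamma\eps/(b+\tau))^\gamma$, the last one possibly smaller. Each has error at most $z_\gamma\eps$, and so costs at most $1+z_\gamma^p=\kappa_\gamma z_\gamma^\gamma$. There are at most $1+\Lambda(u)((b+\tau)/(z_\gamma\eps))^\gamma$ of them. \qed

By Lemma \ref{l1}(ii), the hypothesis of Lemma \ref{l2} holds for fixed $u$ and $\tau$ and all small $\eps$.

\begin{lemma}\label{l3}
Let $F\in\RV_{-\theta}$ with $0<\theta<p$, and let $\eps_n\to0$ satisfy $F(\eps_n)\sim n$. If $\liminf_{\eps\to0}N(\eps)/F(\eps)\ge\kappa_\theta$, then $\liminf e_n^*/(n^{1/p}\eps_n)\ge1$. If $N\sim\kappa_\theta F$, then $e_n^*\sim n^{1/p}\eps_n$.
\end{lemma}

\noindent\emph{Proof.} For $n\ge2$ we have $e_{n+1}^*\le e_n^*$. Indeed, insert a knot at $1-\eta$ and let $\eta\to0$. The Hermite polynomial for $[t_{n-1},1-\eta]$ converges to that for $[t_{n-1},1]$, and the error on $[1-\eta,1]$ tends to zero by \eqref{osc}.

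Let $p=\infty$. Under the first hypothesis, $N(\lambda\eps_n)>n$ for $\lambda<1$ and large $n$, so $e_n^*\ge\lambda\eps_n$. Under the second, $2\le N(\lambda\eps_n)\le n$ for $\lambda>1$ and large $n$, so $e_n^*\le\lambda\eps_n$.

Let $p<\infty$ and $z=z_\theta$. The first assertion follows from
$$n+(ze_n^*/\eps_n)^p\ge N(\eps_n/z)\ge(1+z^p+o(1))\,n .$$
For the second, take a design $T_\eps$ with $n_\eps$ cells and $\eps$-cost at most $N(\eps)+1$. Let $(x,y)$ be a limit point of $\bigl(n_\eps,(e(T_\eps)/\eps)^p\bigr)/N(\eps)$ as $\eps\to0$. Then $x+y=1$. The $\lambda\eps$-cost of $T_\eps$ is at least $N(\lambda\eps)$, so
$$x+\lambda^{-p}y\ge\lambda^{-\theta}\qquad\text{for all }\lambda>0 .$$
Equality holds at $\lambda=1$, so the derivatives agree there. Thus $y=\theta/p=z^p/(1+z^p)$, and the limit point is unique.

Now fix $\lambda>1$ and put $\eps=\lambda\eps_n/z$. Then $N(\eps)\sim(1+z^p)\lambda^{-\theta}n$. Hence $n_\eps\sim\lambda^{-\theta}n$ and $e(T_\eps)\sim\lambda^{1-\theta/p}n^{1/p}\eps_n$. For large $n$ we have $2\le n_\eps\le n$, so $e_n^*\le e(T_\eps)$. Let $\lambda\downarrow1$. \qed

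\noindent\emph{Proof of Theorem \ref{th2}.} By Lemma \ref{l2}(i), for every $u\in(0,1)$,
\begin{equation}\label{low}
\liminf_{\eps\to0}\eps^\gamma N(\eps)\ge\kappa_\gamma b^\gamma\Lambda(u).
\end{equation}
Lemma \ref{l3} with $F(\eps)=(b/\eps)^\gamma\Lambda(u)$ gives $\liminf n^\sigma e_n^*\ge b\Lambda(u)^{1/\gamma}$. Letting $u\to0$ proves the lower bound.

Assume (T) and fix $\tau$. Put $n=\lceil M\eps^{-\gamma}\rceil$. Since $\sigma\gamma=1-\gamma/p$, we have $e(T^{(n)})/\eps\le CM^{-\sigma}\eps^{-\gamma/p}$. Choose $M$ so large that $(e(T^{(n)})/\eps)^p\le\tau\eps^{-\gamma}$. Then choose $u\in(0,1)$ such that, for all small $\eps$, the design $T^{(n)}$ has at most $\tau\eps^{-\gamma}$ knots in $[0,u]$. Let $v$ be its first knot beyond $u$. Keep $T^{(n)}$ on $[0,v]$ and use Lemma \ref{l2}(ii) on $[v,1]$. This gives
$$\limsup_{\eps\to0}\eps^\gamma N(\eps)\le2\tau+\kappa_\gamma(b+\tau)^\gamma\Lambda(u)<\infty .$$
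Comparison with \eqref{low} shows first that $\Lambda(0)<\infty$. Letting $\tau\to0$ then gives $N(\eps)\sim\kappa_\gamma(b/\eps)^\gamma\Lambda(0)$. Lemma \ref{l3} yields \eqref{reg}.

Conversely, assume \eqref{reg}. Take $T^{(n)}\in D_n$ with $e(T^{(n)})\sim e_n^*$, and put $\eps=e(T^{(n)})/(z_\gamma n^{1/p})$. The $\eps$-cost of $T^{(n)}$ is
$$(1+z_\gamma^p)\,n\sim\kappa_\gamma(b/\eps)^\gamma\Lambda(0).$$
By Lemma \ref{l2}(i), the cells that meet $(u,1]$ carry a fraction at least $\Lambda(u)/\Lambda(0)+o(1)$ of this cost. Every cell costs at least one. So $[0,u]$ contains at most $(1+z_\gamma^p)(1-\Lambda(u)/\Lambda(0)+o(1))\,n$ cells, and (T) follows. \qed

\noindent\emph{Proof of Proposition \ref{pr1}.} (a) The design $T_n(h)$ has at most $1+n\int_0^uh$ knots in $[0,u]$.

(b) A finite family that nearly attains $\mathcal V(1)$ lies in some $[u,1]$, and it can be joined with any family in $(0,u]$. Hence $\mathcal V(u)\to0$ as $u\to0$.

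The bound $E_0(t)=o(|\log t|^{-\sigma})$ holds automatically for $p<\infty$. So for every $p$ and fixed $\eta>0$ we have $n^\sigma E_0(e^{-\eta n})\to0$. Choose $\eta_n\to0$ so slowly that $t_1=e^{-\eta_nn}$ satisfies $E_0(t_1)\le n^{-\sigma}$ for large $n$. Given $t_j<1$, let $t_{j+1}$ be the largest $v\le\min(2t_j,1)$ with $w([t_j,v])\le1/n$.

Each of these cells, except the last, has $w=1/n$ or $t_{j+1}=2t_j$. So $[t_1,u]$ contains at most $n\mathcal V(u)+\eta_nn/\log2+1$ cells. This proves the second part of (T) and shows that there are $O(n)$ cells in all. By \eqref{osc}, the error is at most $n^{-\sigma}+Cn^{1/p-1/\gamma}=O(n^{-\sigma})$. \qed

From now on $X$ has an oscillating singularity. Then $W\in\RV_\omega$, where
$$\omega=\alpha+(1+a)/p=a/\rho .$$
Let $\delta=\delta(\eps)\in\RV_{1/\omega}$ be an asymptotic inverse of $W$, so that $W(\delta(\eps))\sim\eps$ and $\delta(W(t))\sim t$. Put
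$$n_0(\eps)=\delta/L(\delta),\qquad\Gamma_Y(x)=\Gamma(Y_x).$$
Note that $n_0\in\RV_{-\rho}$.

\begin{lemma}\label{l4}
{\rm(i)} The functions $\psi\ge\Gamma_Y$ are positive and continuous. As $x\to0$, $\psi(x)\sim bx^\sigma$ and $\Gamma_Y(x)\sim\Gamma(B_m)x^\sigma$. As $x\to\infty$, $\Gamma_Y(x)\to1$.

\noindent{\rm(ii)} As $t\to0$, $c(t)^{\gamma/2}\sim W(t)^\gamma/L(t)$. For $J=[t,t+xL(t)]$, uniformly in $0<x\le M$,
$$E(J)\sim W(t)x^{1/p}\psi(x),\qquad\uE(J)\ge(1+o(1))W(t)x^{1/p}\Gamma_Y(x),\qquad\mu(J)\sim xW(t)^\gamma .$$
{\rm(iii)} For each $\tau$ and each sufficiently large $U$, the hypothesis of Lemma \ref{l2} holds with $u=U\delta(\eps)$ for all small $\eps$.
\end{lemma}

\noindent\emph{Proof.} (i) For $Z'=x^{-\sigma}Y_x$ we have $\Delta_{Z'}(v,v')=x^{-2\beta}d(x|v-v'|)^2$. Uniformly in $v,v'$, this is continuous in $x$ and tends to $|v-v'|^{2\beta}$ as $x\to0$. Lemma \ref{l1}(i) gives the asymptotics at zero. In particular, $Y$ is not a polynomial of degree at most $k$ on any interval $[0,x]$, so $\Gamma_Y>0$. Continuity follows from the same lemma, and $\psi\ge\Gamma_Y$ from \eqref{dual}.

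For a deterministic polynomial $f$,
$$\Bigl\|\int_0^1f(v)Y(xv)\,dv\Bigr\|^2=\int\Bigl|\int_0^1f(v)e^{i\lambda xv}dv\Bigr|^2S(d\lambda)\to0\quad\text{as }x\to\infty,$$
by dominated convergence and $S(\{0\})=0$. Hence $\|\Pi Y_x\|_\infty\to0$. So $\|QY_x(u)\|\to1$ uniformly in $u$, and $\Gamma_Y(x)\to1$.

(ii) Divide \eqref{O2} by $x^\beta$ and let $x\to0$. This gives $c^{1/2}\sim AL^{-\sigma}$, which is the first assertion. Since $L(t)=o(t)$, property (R1) shows that $A$ and $L$ vary on $J$ by a factor $1+o(1)$. The formula for $\mu(J)$ follows.

Put $Z(v)=X(t+xL(t)v)/(A(t)x^\sigma)$. For $v<v'$, apply \eqref{O2} at the point $t+xL(t)v$. It gives
$$\Delta_Z(v,v')^{1/2}=x^{-\beta}d(x')+o(1),\qquad x'=x(v'-v)(1+o(1)).$$
The function $d(x)/x^\beta$ is bounded and uniformly continuous on $(0,M+1]$. Hence $\Delta_Z-\Delta_{Z'}\to0$ uniformly in $x,v,v'$. By the proof of (i), the norms of $RZ'$ and $QZ'$ are bounded away from zero and infinity for $0<x\le M$. The formulas for $E$ and $\uE$ now follow from Lemma \ref{l1}(i) and \eqref{dual}.

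(iii) By (i) and (ii), there are $\eta,t_*>0$ such that for $t\le t_*$ all intervals $[t,t+xL(t)]$ with $x\le\eta$ are $\tau$-good, and $\mu([t,t+\eta L(t)])\ge\eta W(t)^\gamma/2$. By (R2), the infimum of $W$ over $[U\delta,t_*]$ is asymptotic to $U^\omega\eps$. Suppose that $\eta U^{\omega\gamma}>8K$ and $\eps$ is small. Then an interval $J$ with left end $t\in[U\delta,t_*]$ and $\mu(J)\le2K\eps^\gamma$ has length at most $\eta L(t)$, so it is $\tau$-good. Intervals in $[t_*,1]$ are covered by Lemma \ref{l1}(ii). \qed

\noindent\emph{Proof of Theorem \ref{th3}.} We first record two estimates. By \eqref{O1}, (R2) and (R3), for $q=0$,
\begin{equation}\label{first}
E_0(t)\sim(\alpha p+1)^{-1/p}A(t)t^{1/p}\quad\text{as }t\to0,
\end{equation}
where the first factor is $1$ if $p=\infty$. For $q=1$, the triangle inequality gives $E_0(t)\le CA(t)t^{1/p}$.

Next, fix $x>0$ and $0<y<y'$. Consider nonoverlapping cells $[t,t+xL(t)]$ with left ends in $[y\delta,y'\delta)$. The integral of $1/L$ over each is $x(1+o(1))$. By (R1), their number is at most
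\begin{equation}\label{count}
(1+o(1))\,\frac{n_0(\eps)}{x}\int_y^{y'}s^{-1-a}ds .
\end{equation}

\emph{Part (i).} The index of $c^{\gamma/2}$ is $\omega\gamma-1-a$, which is at least $-1$ because $\nu\ge\sigma$. By (R3), $\Lambda\in\RV_0$. Hence $tc(t)^{\gamma/2}\le C(\Lambda(t)-\Lambda(2t))=o(\Lambda(t))$, and
\begin{equation}\label{negl}
n_0(\eps)\sim\eps^{-\gamma}\delta c(\delta)^{\gamma/2}=o(F(\eps)),\qquad\text{where }F(\eps)=(b/\eps)^\gamma\Lambda(\delta(\eps)).
\end{equation}
Fix $\tau$ and take $U>1$ as in Lemma \ref{l4}(iii). Since $\Lambda(U\delta)\sim\Lambda(\delta)$, Lemma \ref{l2}(i) gives $\liminf N/F\ge\kappa_\gamma(1-\tau/b)^\gamma$.

For the upper bound, take the first cell $[0,y_1\delta]$. Its error is at most $Cy_1^{\alpha+1/p}n_0(\eps)^{1/p}\eps$. So for small fixed $y_1<1$ its cost is at most $1+n_0(\eps)$. Continue with cells $[t,t+xL(t)]$ until a knot $v\ge U\delta$ is reached, where $x$ satisfies $2U^\omega x^{1/p}\psi(x)\le1$. By Lemma \ref{l4}(ii), each of these cells costs at most $2$, and by \eqref{count} there are $O(n_0(\eps))$ of them. On $[v,1]$ use Lemma \ref{l2}(ii). In view of \eqref{negl}, $\limsup N/F\le\kappa_\gamma(1+\tau/b)^\gamma$.

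Thus $N\sim\kappa_\gamma F$ with $F\in\RV_{-\gamma}$. For $\eps_n=bW(\delta_n)$ we have $F(\eps_n)\sim n$. Lemma \ref{l3} gives
$$e_n^*\sim b\,n^{1/p}W(\delta_n)\sim b\,n^{-\sigma}\Lambda(\delta_n)^{1/\gamma}.$$

\emph{Part (ii).} Now $\gamma<\rho<p$. The functions $\Phi_1$ and $\Phi$ are finite and nondecreasing, and $\Phi(z)\le z^p$. Taking $x$ in \eqref{Phi} to be a small multiple of $z^{-\gamma}$ shows that $\Phi_1(z)=O(z^\gamma)$ as $z\to\infty$. By Lemma \ref{l4}(i), $\inf_{x\ge1}\psi(x)>0$, so $\Phi(z)\ge1$ for large $z$. Hence $0<C_Y<\infty$. The substitution $z=y^\omega$ gives
$$I_*:=\int_0^\infty y^{-1-a}\Phi(y^\omega)\,dy=\kappa_\rho C_Y^\rho/a .$$
We show that
\begin{equation}\label{main}
N(\eps)\sim I_*\,n_0(\eps).
\end{equation}

\emph{Lower bound in \eqref{main}, for any $q$.} Fix $\tau\in(0,1/2)$, and choose $M$ such that $\Gamma_Y(x)\ge1-\tau$ for $x\ge M/3$. Take a design of $\eps$-cost at most $N(\eps)+1$. Bisect its cells repeatedly, stopping at a piece $[u,v)$ as soon as $v-u\le ML(u)$, with $L(0):=0$. Each $t\in(0,1)$ lies in one cell $I$ and in one final piece $J\subset I$. Let $e_J$ be the $L_p(J)$ error of the spline of the original design, and put
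$$f(t)=|I|^{-1}+|J|^{-1}(e_J/\eps)^p .$$
Then $\int_0^1f$ is the cost of the design.

Fix $y>0$ and take $t=y\delta$. Write $J=[u,u+xL(u))$, where $u>0$ and $0<x\le M$. Since $u\le t\le u+ML(u)$, we have $u\sim t$ as $\eps\to0$. Therefore
$$W(u)/\eps\to y^\omega,\qquad L(u)/L(\delta)\to y^{1+a}.$$
Put $z=(1-2\tau)y^\omega$ and let $\eps$ be small. There are two cases.

If $J$ is a whole cell, it is not the first one, because $u>0$. So $e_J=E(J)$, and Lemma \ref{l4}(ii) gives
$$L(u)f(t)\ge1/x+(z\psi(x))^p\ge\Phi(z).$$
Otherwise $J$ is half of a piece with left end $u'\in[u-xL(u),u]$, and $2xL(u)>ML(u')$. Since $L(u')\sim L(u)$, this implies $x\ge M/3$. Now $e_J\ge\uE(J)$, and Lemma \ref{l4}(ii) gives
$$L(u)f(t)\ge z^p\ge\Phi(z).$$
By Fatou's lemma,
$$\liminf_{\eps\to0}\frac{N(\eps)}{n_0(\eps)}=\liminf_{\eps\to0}\int_0^{1/\delta}L(\delta)f(y\delta)\,dy\ge\int_0^\infty y^{-1-a}\Phi\bigl((1-2\tau)y^\omega\bigr)dy=(1-2\tau)^\rho I_* .$$
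Let $\tau\to0$.

\emph{Upper bound in \eqref{main}, for $q=0$.} Fix $\tau>0$. We claim that there is $y_1>0$ with
\begin{equation}\label{split}
I_0+\int_{y_1}^\infty y^{-1-a}\Phi_1(y^\omega)\,dy\le I_*+\tau,\qquad\text{where }I_0=\int_0^{y_1}y^{-1-a}(y^\omega)^p\,dy .
\end{equation}
For $p=\infty$ take $y_1=1$, so that $I_0=0$. For $p<\infty$ we have $I_0=\int_0^{y_1}y^{\alpha p}dy$. The function
$$z^{-p}\Phi_1(z)=\inf_{x>0}\{z^{-p}/x+\psi(x)^p\}$$
is nonincreasing and tends to zero. So there is $z_*\ge0$ such that $\Phi(z)=z^p$ for $z<z_*$ and $\Phi(z)=\Phi_1(z)$ for $z>z_*$. Take $y_1=z_*^{1/\omega}$ if $z_*>0$, and take $y_1$ small otherwise. This proves \eqref{split}.

We build a design in three parts and bound its $(1+\tau)\eps$-cost. The first cell is $[0,y_1\delta]$. By \eqref{first}, it costs at most $(I_0+o(1))n_0(\eps)$.

For the last part, note that $\omega\gamma<a$. By (R3) and Lemma \ref{l4}(ii),
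$$\eps^{-\gamma}\Lambda(U\delta)\sim\frac{U^{\omega\gamma-a}}{a-\omega\gamma}\,n_0(\eps).$$
Apply Lemmas \ref{l4}(iii) and \ref{l2}(ii) with tolerance $b/4$. We can then fix $U>y_1$ so large that, for small $\eps$, every interval $[v,1]$ with $v\ge U\delta$ has a partition of cost at most $\tau n_0(\eps)$.

It remains to fill the middle part. Since $\Phi_1$ is monotone and finite, there are points $y_1<\dots<y_{r+1}=U$ and numbers $x_i>0$ such that $\varphi_i=1/x_i+(y_{i+1}^\omega\psi(x_i))^p$ satisfy
$$\sum_{i=1}^r\varphi_i\int_{y_i}^{y_{i+1}}y^{-1-a}dy\le\int_{y_1}^Uy^{-1-a}\Phi_1(y^\omega)\,dy+\tau .$$
From a knot $t\in[y_i\delta,y_{i+1}\delta)$ pass to the knot $t+x_iL(t)$, and stop at the first knot $v\ge U\delta$. By Lemma \ref{l4}(ii), for small $\eps$ such a cell has error at most $(1+\tau)\eps\,y_{i+1}^\omega x_i^{1/p}\psi(x_i)$. So its cost is at most $x_i\varphi_i$.

Counting these cells by \eqref{count} and using \eqref{split}, we get
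$$N((1+\tau)\eps)\le(I_*+3\tau+o(1))\,n_0(\eps).$$
Since $n_0\in\RV_{-\rho}$, it follows that $\limsup N/n_0\le(1+\tau)^\rho(I_*+3\tau)$. Letting $\tau\to0$ completes the proof of \eqref{main}.

\emph{Conclusion.} Apply Lemma \ref{l3} with $F=C_Y^\rho n_0/a$ and $\eps_n=C_YW(\delta_n)$. We have $F(\eps_n)\sim\delta_n/(aL(\delta_n))\sim n$. For $q=0$ this gives
$$e_n^*\sim C_YA(\delta_n)(nL(\delta_n))^{1/p}\sim C_YA(\delta_n)(\delta_n/a)^{1/p}.$$
The lower bound in \eqref{main} holds for every $q$, so the first assertion of Lemma \ref{l3} gives the lower bound for every $q$.

Finally, take designs that are asymptotically optimal for $q=0$. Their first knots tend to zero, because $E_0$ is then positive and nondecreasing. By \eqref{first} and the bound following it, passing to $q=1$ multiplies their errors by a bounded factor. This gives the order for $q=1$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
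\item Abramowicz, K. and Seleznjev, O. (2011). Spline approximation of a random process with singularity. \emph{J. Statist. Plann. Inference} 141, 1333--1342. Numbering follows arXiv:1004.5289.
\item Berman, S.M. (1974). Sojourns and extremes of Gaussian processes. \emph{Ann. Probab.} 2, 999--1026.
\item Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge Univ. Press.
\item de Boor, C. (1973). Good approximation by splines with variable knots. In: \emph{Spline Functions and Approximation Theory}, Birkh\"auser, 57--72.
\item Burchard, H.G. and Hale, D.F. (1975). Piecewise polynomial approximation on optimal meshes. \emph{J. Approx. Theory} 14, 128--147.
\item Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Oper. Res.} 11, 399--417.
\item Gray, R.M., Linder, T., and Li, J. (2002). A Lagrangian formulation of Zador's entropy-constrained quantization theorem. \emph{IEEE Trans. Inform. Theory} 48, 695--707.
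\item Hashorva, E., Lifshits, M., and Seleznjev, O. (2012). Approximation of a random process with variable smoothness. arXiv:1206.1251.
\item Jaffard, S. and Meyer, Y. (1996). Wavelet methods for pointwise regularity and local oscillations of functions. \emph{Mem. Amer. Math. Soc.} 123, no. 587.
\item Plaskota, L., Ritter, K., and Wasilkowski, G.W. (2002). Average case complexity of weighted approximation and integration over $\mathbb R_+$. \emph{J. Complexity} 18, 517--544.
\item Plaskota, L., Ritter, K., and Wasilkowski, G.W. (2004). Optimal designs for weighted approximation and integration of stochastic processes on $[0,\infty)$. \emph{J. Complexity} 20, 108--131.
\item Ritter, K. (2000). \emph{Average-Case Analysis of Numerical Problems}. Springer.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
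\item Seleznjev, O. (2000). Spline approximation of random processes and design problems. \emph{J. Statist. Plann. Inference} 84, 249--262.
\item Sepp\"al\"a, H. (2009). Optimal approximation rate of certain stochastic integrals. arXiv:0901.2777.
\end{list}
\end{document}
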